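# Three support points identify a polynomial regression of any degree under classical and Berkson errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In structural polynomial regression of degree $d$ with classical and Berkson errors, the latent variable is usually required to take at least $d+1$ values. We show that three values are enough for every $d$, provided the Berkson error has a known unbounded distribution. The distribution of the error in response is unknown, and only $2d$ moments of the classical error are known. Two values are enough for odd degree. Both numbers are the least possible, and for bounded Berkson errors no number independent of $d$ suffices. We construct strongly consistent estimators and prove their asymptotic normality under conditions that cover normal Berkson errors.

## 1. Introduction and setup

Consider the model
$$y=p(\xi)+\varepsilon,\qquad p(z)=\beta_0+\beta_1z+\dots+\beta_dz^d,$$
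$$w=x+\delta,\qquad \xi=x+u .$$
Only $(w,y)$ is observed. The classical error is $\delta$, the Berkson error is $u$, and $d$ is a known upper bound for the degree.

Liubimov and Kukush [6] estimate this model by the Corrected Score method, assuming that $x$ takes more than $d$ values. Without Berkson error that assumption is necessary. But Berkson error typically arises when all members of a group are assigned one value, and there may be few groups. We therefore ask how many values $x$ must take when $u$ is present.

Our assumptions are the following.

- **(i)** The variables $x,\delta,u,\varepsilon$ are independent.
- **(ii)** The errors are centered, and $\mathbf E[\varepsilon^2+\delta^{2d}+x^{2d}+|u|^{3d}]<\infty$.
- **(iii)** The first $2d$ moments of $\delta$ and the distribution of $u$ are known.
- **(iv)** The support of $u$ is unbounded.
- **(v)** The characteristic function of $\varepsilon$ does not vanish identically on any interval.
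- **(vi)** The support of $x$ has at least three points. Two points are also allowed if $u$ is bounded on one side, or if $d$ is odd and $\beta_d\neq0$.

We prove that under (i)–(vi) the distribution of $(w,y)$ determines $\beta=(\beta_0,\dots,\beta_d)^{\mathrm T}$. With three support points there are no exceptional polynomials or designs, and the tails of $u$ may be arbitrarily irregular. The main price, compared with [6], is that the law of $u$ must be known rather than $2d$ of its moments. For normal $u$ this means knowing the variance.

The simplest case shows where the information comes from. If $d=2$ and $u$ is normal, then
$$\mathbf{Var}(y\mid x)=4\beta_2\sigma_u^2\,\mathbf E[y\mid x]+\text{const}.$$
So two values of $x$ with different conditional means reveal $\beta_2$.

The closest earlier work is that of Huwang and Huang [4] and Wang [10], who estimate Berkson models from the first two conditional moments. At three points these moments give six numbers, which cannot identify the $d+2$ parameters $(\beta,\sigma_\varepsilon^2)$ once $d\ge5$. Shklyar [9] gave numbers of support points sufficient for logistic regression with a linear predictor and normal Berkson error. Schennach [7] identifies a nonparametric Berkson regression with the help of an instrument. Shen and Meinshausen [8] showed that noise inside a regression function reveals it outside the design. Their general result concerns monotone functions and has no error in response. The difficulty here is that $p$ need not be monotone and the law of $p(\xi)$ is convolved with an unknown distribution.

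Section 2 proves identification. Section 3 constructs estimators, Section 4 shows that (iv) and (vi) cannot be dropped, and Section 5 concludes.

We write $\varphi_\rho$ for the Fourier transform of a measure or the characteristic function of a random variable $\rho$, and $y^+=\max(y,0)$. A bar denotes a sample mean. The constant $C$ may change from line to line.

## 2. Identification of model parameters

### 2.1. Reduction to a convolution identity

For a polynomial $f$ of degree at most $2d$, let $f^\sharp$ be the polynomial with $\mathbf Ef^\sharp(z+\delta)=f(z)$. It is determined by the known moments of $\delta$. For $f(z)=z^\nu$ it is the polynomial $t_\nu$ of [1, 6]. Thus the law of $w$ determines the first $2d$ moments of $x$.

If $x$ has more than $d$ support points, its Hankel matrix of order $d+1$ is nonsingular. The numbers $\mathbf E\,t_\nu(w)y$, $\nu\le d$, then determine the polynomial $\mathbf Ep(z+u)$, and hence $p$, as in [6].

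Suppose instead that $x$ has atoms $a_1<\dots<a_m$, $m\le d$, with probabilities $\pi_j$. The moments determine the atoms, because $\mathbf E\prod_j(x-a_j)^2=0$. Let $L_j$ be the Lagrange polynomials for these nodes and $\mu_j$ the law of $p(a_j+u)$. Then
$$\mathbf EL_j^\sharp(w)=\pi_j,\qquad \mathbf EL_j^\sharp(w)e^{\mathrm ity}=\pi_j\,\varphi_{\mu_j}(t)\varphi_\varepsilon(t).\tag{1}$$

Let a second model satisfy (i)–(iii) with the same known quantities and give the same law of $(w,y)$. Denote its polynomial by $q$, its error in response by $\tilde\varepsilon$, and the law of $q(a_j+u)$ by $\lambda_j$. By (1), $\varphi_{\mu_j}\varphi_\varepsilon=\varphi_{\lambda_j}\varphi_{\tilde\varepsilon}$. Hence $\varphi_\varepsilon(\varphi_{\lambda_j}\varphi_{\mu_l}-\varphi_{\mu_j}\varphi_{\lambda_l})=0$, and (v) gives
$$\lambda_j*\mu_l=\mu_j*\lambda_l\qquad\text{for all }j,l.\tag{2}$$
This is the cross-relation used in blind deconvolution [12]. We must show that it forces $h:=q-p$ to be constant. Apart from one special case, we show that otherwise the upper tails of these laws can be neither light nor heavy.

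### 2.2. Normalization

In Subsections 2.2–2.4 and Lemma 2.3 we assume (i)–(vi) and (2), and suppose that **$h$ is not constant**. Discarding points, we take $m\in\{2,3\}$.

Put $D=\max(\deg p,\deg q)$ and $\ell=\deg h$. Taking means in (2) shows that $\mathbf Eh(a+u)$, a polynomial in $a$ of degree $\ell$, has the same value at $m$ points. Therefore
$$D\ge\ell\ge m.\tag{3}$$

Identity (2) is preserved if we reflect the $z$-axis, interchange $p$ and $q$, change the sign of both, or add the same constant to both. So we may assume that:

- $u$ is unbounded above;
- $q\ge|p|$ near $+\infty$, so that $\deg q=D$ and $q,h\to+\infty$ there;
- $\mu_*[0,\infty)\ge1/2$, where the subscript $*$ stands for the index $m-1$.

There are three cases.

- **Case 0.** The error $u$ is unbounded below, $D$ is odd, and $p$ is linear and strictly decreasing.
- **Case 2.** The error $u$ is unbounded below, and $D$ and $\ell$ are even. By (vi), $m=3$.
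- **Case 1.** All remaining situations.

Call the end $+\infty$ of the line *active*. Call $-\infty$ active if $u$ is unbounded below and $\max(p,q)\to+\infty$ there. In Case 2 the left end is active, and $q,h\to+\infty$ there.

If the left end is active in Case 1, then
$$p\to+\infty,\quad h\to-\infty\quad\text{as }z\to-\infty,\qquad \deg p\ge2.\tag{4}$$
Indeed, if $D$ is even, then $\ell$ is odd and $p,q$ have the same leading term. If $D$ is odd, then $q\to-\infty$ at that end, and linear $p$ belongs to Case 0.

### 2.3. The tails cannot be light

**Lemma 2.1.** *In Cases 1 and 2, $\sum_j\int e^{sy}(\mu_j+\lambda_j)(dy)=\infty$ for every $s>0$.*

*Proof.* Let $v,v'$ be independent copies of $u$. We construct a sum $S$ of independent terms and at most four variables $S_\nu$, each distributed as $S$, with the following property.

(P) Along any sequence of possible values of $(u,v,v')$ on which $S\to+\infty$ while each summand of $S$ stays bounded below, $\max_\nu S_\nu-S\to+\infty$.

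In checking (P) we may assume that $u,v,v'$ have limits in $[-\infty,\infty]$ and keep a fixed order.

*Case 1.* Put $\Delta f(z)=f(a_2+z)-f(a_1+z)$ and
$$S=q(a_1+u)+p(a_2+v),$$
$$S_1=q(a_2+u)+p(a_1+v),\qquad S_2=p(a_1+u)+q(a_2+v).$$
These have the same law by (2), and
$$S_1-S=\Delta q(u)-\Delta p(v),\qquad S_2-S=h(a_2+v)-h(a_1+u).$$

(a) Let $u\to+\infty$. If $v\ge u$, then eventually $S_2-S\ge\Delta h(u)$, which tends to $+\infty$ by (3). If $v\le u$ and $v\to+\infty$, then eventually $S_1-S\ge\Delta h(v)\to+\infty$. Otherwise $\Delta p(v)$ is bounded above, because a polynomial bounded below near $-\infty$ is nonincreasing there. Since $\Delta q(u)\to+\infty$, again $S_1-S\to+\infty$.

(b) Let $u$ be bounded, so that $p(a_2+v)\to+\infty$. If $v\to+\infty$, then $S_2-S\to+\infty$. If $v\to-\infty$, then $\Delta p(v)\to-\infty$ by (4), so $S_1-S\to+\infty$.

(c) Let $u\to-\infty$. Since $q(a_1+u)$ is bounded below, $D$ is even, so $\ell$ is odd and at least 3. Near $-\infty$, both $h$ and $\Delta q$ are then increasing, $h\to-\infty$, and $\Delta h\to+\infty$. Eventually $S_2-S\ge\Delta h(u)$ if $v\ge u$, and $S_1-S\ge\Delta h(v)$ if $v\le u$.

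*Case 2.* Put
$$S=q(a_2+u)+p(a_3+v)+p(a_1+v').$$
Form $S_1,S_2$ by making the two exchanges above in the first and second summands. Form $S_3,S_4$ by making them in the first and third. If $u\to+\infty$, argument (a) applies to $S_1,S_2$. If $u\to-\infty$, its mirror image applies to $S_3,S_4$. If $u$ is bounded, then $|v|$ or $|v'|$ tends to infinity, and so $S_2-S$ or $S_4-S$ tends to $+\infty$. This proves (P).

Fix $R>0$, and let $c$ bound the absolute values of the medians of the summands of $S$. By (P), for all large $y$ the event $S>y$ implies that some $S_\nu>y+R$, or that some summand $X$ is less than $-R-c$. By independence,
$$\mathbf P(S>y,\ X<-R-c)\le\mathbf P(S-X>y+R+c)\le2\mathbf P(S>y+R).$$
Hence $\mathbf P(S>y)\le10\,\mathbf P(S>y+R)$ for all large $y$. As $S$ is unbounded above, iteration gives $\mathbf Ee^{sS}=\infty$ whenever $sR>\log10$. Since $R$ is arbitrary, the lemma follows. ∎

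### 2.4. The tails cannot be heavy

The next proof uses truncated exponential weights, a familiar device in the study of convolution tails; see [3].

**Lemma 2.2.** *In Cases 1 and 2, $\sum_j\int e^{sy}(\mu_j+\lambda_j)(dy)<\infty$ for some $s>0$.*

*Proof.* Let $r\in\{1,2\}$ be the number of the case. By (3), $\ell>r$. Constants $C$ below do not depend on the parameters $s,T,\gamma$.

*Step 1. Introduce the weights.* For $0<s\le1$ and $T\ge0$ put
$$W(y)=e^{s\min(y^+,T)},\qquad W_0=W\mathbf 1_{(0,\infty)},\qquad W_\nu(y)=\int_{-\infty}^yW_{\nu-1},$$
and let $\Omega_0=W$, $\Omega_1=W+W_1$, $\Omega_2=W+W_1+W_2$. All these functions are nondecreasing.

Integrating the inequality $W(y+t)\le W(y)W(t)$, and using $y^+\le W_1(y)$, gives
$$W_1(y+t)\le W_1(t)+W_1(y)W(t),$$
$$W_2(y+t)\le W_2(t)+W_1(y)W_1(t)+W_2(y)W(t).$$
Also $W'\le sW_0$, so $W\le1+W_1$ and $W_1(y)\le y^++W_2(y)$. Thus for $\nu\le2$,
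$$\Omega_\nu(y+t)\le\Omega_\nu(y)\Omega_\nu(t),\qquad \Omega_\nu(y)\le W(y)(1+y^+)^\nu,\qquad \Omega_\nu\le CW_\nu\ \text{ on }[1,\infty).\tag{5}$$

*Step 2. Take a divided difference of (2).* Define an operator $\Gamma$ and signed measures $G_j$ by
$$\Gamma f(z)=\int_{p(z)}^{q(z)}f(y)\,dy,\qquad \int f\,dG_j=\mathbf E\,\Gamma f(a_j+u).$$
Since $\mathrm it\,\varphi_{G_j}=\varphi_{\lambda_j}-\varphi_{\mu_j}$, identity (2) gives
$$G_j*\mu_*=\mu_j*G_*.\tag{6}$$

If $r=1$, let $\eta$ be uniform on $[a_1,a_m]$. If $r=2$, let $\eta$ have the triangular density on $[a_1,a_3]$ with mode $a_2$. There are constants $c_j$ such that $\sum_jc_jf(a_j)=\mathbf Ef^{(r)}(\eta)$ whenever $f^{(r-1)}$ is locally Lipschitz.

Take $\eta$ independent of $u$ and put $Z=u+\eta$. Integrating $W_r$ against (6) and summing with the weights $c_j$, we obtain
$$\int\mathbf E\big[\partial_z^r\,\Gamma W_r(\cdot+t)\big](Z)\,\mu_*(dt)=\int\mathbf E\big[\partial_z^r\,W_r(p+t)\big](Z)\,G_*(dt).\tag{7}$$
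All integrals converge absolutely, because $\mathbf E|u|^{3d}<\infty$. Put
$$b=|p'|^rW(p)+(r-1)|p''|\,\Omega_1(p),\qquad g=|\Gamma\Omega_{r-1}|+\Omega_r(p).$$
By (5), $|\partial_z^rW_r(p+t)|\le b\,\Omega_{r-1}(t)$. So the right side of (7) is at most $\mathbf Eb(Z)\cdot\mathbf Eg(a_*+u)$.

*Step 3. Bound the left side of (7) from below.* At an active end we use the outward coordinate, that is, we replace $z$ by $-z$ at the left end. Let $P=\max(p,q)$. Let $Q=\min(p,q)$ if this tends to $+\infty$, and $Q=0$ otherwise. Put $k=P-Q$ and $Q_\theta=Q+\theta k$.

For large $z$ these are polynomials. By (3) and (4), $k$ has positive leading coefficient and degree greater than $r$. Fix $z_0$ beyond which $k\ge1$, and $Q$, $k$ and their first two derivatives are nonnegative nondecreasing polynomials. Define
$$M(z,t)=\int_0^1\partial_z^r\big[k\,W_r(Q_\theta+t)\big]\,d\theta$$
beyond $z_0$ at each active end, and $M(z,t)=0$ elsewhere.

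By the Leibniz rule, $M$ is nonnegative and nondecreasing both in $t$ and in the outward coordinate. Writing $M(z)=M(z,0)$, we have beyond $z_0$
$$M\ge\int_0^1\Big[k^{(r)}W_r(Q_\theta)+k\,(Q_\theta')^rW(Q_\theta)+(r-1)\,k\,Q_\theta''\,W_1(Q_\theta)\Big]d\theta.\tag{8}$$

At an active left end $h$ has sign $(-1)^r$, which cancels the sign produced by the reflection. This is the reason for our choice of $r$. Consequently, on the range of $Z$, the difference $\partial_z^r\Gamma W_r(\cdot+t)-M(z,t)$ is a sum of terms of the form
$$(\text{polynomial in }z\text{ of degree}\le3d)\times W_\nu(y+t),\qquad\nu\le r,$$
in which $y\in\{p(z),q(z)\}$ is bounded above. By (5), this difference is at most $C(1+|z|)^{3d}\Omega_r(t)$ in absolute value.

Put $N=\mathbf EM(Z)$. Since $\mu_*[0,\infty)\ge1/2$, the left side of (7) is at least $N/2-C\,\mathbf Eg(a_*+u)$. Therefore
$$N\le C\,\mathbf Eg(a_*+u)\,\big(1+\mathbf Eb(Z)\big).\tag{9}$$

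*Step 4. Show that for each $\gamma>0$ there is $s>0$ such that, for all $T$,*
$$\begin{aligned}b(Z)&\le C(1+|Z|)^{3d}+\gamma M(Z),\\ g(a_*+u)&\le C(1+|u|)^{3d}+\gamma\,\mathbf E[M(Z)\mid u].\end{aligned}\tag{10}$$

(a) Consider an active end at which $q>p$. By monotonicity in $\theta$,
$$|\Gamma\Omega_{r-1}|\le|p|+2k\int_{1/2}^1\Omega_{r-1}(Q_\theta)\,d\theta.$$
For $\theta\ge1/2$ we have $Q_\theta'\ge k'/2\to\infty$, and also $Q_\theta''\ge k''/2\to\infty$ if $r=2$. By (8), the last term is $o(M)$ as $z\to\infty$, uniformly in $s$ and $T$.

If $p$ is bounded above at this end, then $b+\Omega_r(p)\le C(1+|z|)^{3d}$. Otherwise $p=Q$, and (5) and (8) give $b\le CM/k$ and $\Omega_r(p)\le CM/k^{(r)}$ for large $z$. Both bounds are $o(M)$.

With positive probability $\eta$ lies on the outer side of $a_*$. At the right end this holds because $a_*<a_m$. At the left end it holds because there $m=3$ and $a_*=a_2$. Hence $M(a_*+u)\le C\,\mathbf E[M(Z)\mid u]$, and (10) holds far enough out at this end.

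(b) Consider an active end at which $p>q$. Here $r=1$, $p=P$, and $M=P'W_1(P)-Q'W_1(Q)$. Since $W(P-\tau)\ge e^{-s\tau}W(P)$ for $\tau\ge0$,
$$M\ge k'W_1(P),\qquad M\ge P'\big(W_1(P)-W_1(Q)\big)\ge e^{-1}\min(k,1/s)\,b.$$
So $W_1(p)/M$ and $b/M$ are as small as we wish when $z$ is large and $s$ is small.

The function $b$ is the absolute value of the derivative of $W_1(p)$, and $\eta$ is uniform on an interval containing $a_*$. Therefore
$$W_1(p(a_*+u))\le\mathbf E\big[W_1(p(Z))+(a_m-a_1)\,b(Z)\mid u\big].$$
As $g\le|q|+CW_1(p)$, we obtain (10) far enough out at this end.

(c) For the remaining possible values of $Z$ and $a_*+u$, the polynomials $p$ and $q$ are bounded above by a number depending only on $\gamma$. Decrease $s$ so that $W(p),W(q)\le2$ there. Then (5) gives $b+g\le C(1+|z|)^{3d}$, with $C$ independent of $\gamma$. This proves (10).

*Step 5. Let $T$ grow.* From (9) and (10),
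$$N\le C_1(1+\gamma N)^2,$$
with $C_1$ independent of $\gamma,s,T$. At $T=0$ the number $N$ does not depend on $s$, so we may assume that it is at most $C_1$.

Choose $\gamma=1/(5C_1)$, and then $s$ as in Step 4. The inequality excludes the value $N=5C_1$. By dominated convergence, $N$ is finite and continuous in $T$. Hence $N<5C_1$ for all $T$.

By (10), $\mathbf Eg(a_*+u)$ is bounded in $T$. Both $W(p)$ and $W(q)$ are at most $W(p)+s|\Gamma W|\le g$. Monotone convergence gives $\int e^{sy}(\mu_*+\lambda_*)(dy)<\infty$. Finally, $f(a_j+u)\le2f(a_*+u)^++C$ for $f=p,q$, so the lemma holds with $s/2$. ∎

### 2.5. The identification theorem

The remaining case is an instance of the principle that a function with a spectral gap must oscillate [2]. We give a direct proof.

**Lemma 2.3.** *Case 0 is impossible.*

*Proof.* Here $\mu_2$ is $\mu_1$ shifted by a constant $c$. By (2), $\varphi_{\lambda_2}(t)=e^{\mathrm itc}\varphi_{\lambda_1}(t)$ near $t=0$. So the Fourier transform of the integrable function
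$$f(y)=\mathbf P\big(q(a_2+u)-c>y\big)-\mathbf P\big(q(a_1+u)>y\big)$$
vanishes near zero. Since $q$ has odd degree at least 3 and positive leading coefficient, there is $y_0$ with
$$f(y)\ge\mathbf P\big(y-1<q(a_1+u)\le y\big),\qquad y\ge y_0.$$
Thus $f$ is nonnegative, and not a.e. zero, on $(y_0,\infty)$.

The functions $\int_{y_0}^\infty e^{\zeta y}f\,dy$ and $-\int_{-\infty}^{y_0}e^{\zeta y}f\,dy$ are analytic in the left and right half-planes, respectively, and continuous up to the imaginary axis. They agree on a segment of that axis around zero, so by Morera's theorem they continue each other analytically.

By Landau's theorem [11, Ch. II, §5], the Laplace transform of a nonnegative function is singular at its abscissa of convergence, if that abscissa is finite. Hence the first integral converges for all $\zeta>0$ and equals the second, which is $O(e^{\zeta y_0})$ as $\zeta\to+\infty$. This forces $f=0$ a.e. on $(y_0,\infty)$, a contradiction. ∎

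**Theorem 2.1.** *Let (i)–(vi) hold.*

*(a) If $x$ has at most $d$ support points and a polynomial $q$ of degree at most $d$ satisfies (2), then $q-p$ is constant.*

*(b) Every model that satisfies (i)–(iii) with the same known quantities, and gives the same distribution of $(w,y)$, has the same $\beta$ and $\sigma_\varepsilon^2$.*

*Proof.* Suppose $q-p$ is not constant. Case 0 is excluded by Lemma 2.3. In Cases 1 and 2, Lemmas 2.1 and 2.2 contradict each other. This proves (a).

By (a) and Subsection 2.1, the two polynomials in (b) differ by a constant. Comparing $\mathbf Ey$ shows that the constant is zero. Then $\sigma_\varepsilon^2=\mathbf Ey^2-\mathbf Ep(\xi)^2$ is determined as well. ∎

## 3. Consistent estimation and asymptotic normality

We observe $n$ independent copies of $(w,y)$. Let $x$ have $m\le d$ support points, which is the case not covered by [6]. The points and their probabilities are unknown. For now $m$ is known, and $\alpha^0=(\beta_1,\dots,\beta_d)^{\mathrm T}$ lies in a known compact set $\Theta$.

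### 3.1. Construction of the estimators

*Step 1. Estimate the support points.* We use the moment method of Lindsay [5]. The $a_j$ are the roots of the unique monic polynomial $\omega$ of degree $m$ with $\mathbf Ex^\nu\omega(x)=0$ for $\nu<m$. They are simple roots, so they depend smoothly on $\mathbf Ex^\nu$, $\nu\le2m-1$. Substituting $\overline{t_\nu(w)}$ for these moments gives $\hat a_j$, almost surely well defined for large $n$.

*Step 2. Estimate $\chi_j:=\varphi_{\mu_j}\varphi_\varepsilon$.* Let $\hat L_j$ be the Lagrange polynomials for the nodes $\hat a_j$. Following (1), put
$$\hat\pi_j=\overline{\hat L_j^\sharp(w)},\qquad \hat\chi_j(t)=\hat\pi_j^{-1}\,\overline{\hat L_j^\sharp(w)e^{\mathrm ity}}.$$

*Step 3. Fit identity (2).* Put $p_\alpha(z)=\sum_{\nu=1}^d\alpha_\nu z^\nu$ and $\psi(t;a,\alpha)=\mathbf Ee^{\mathrm itp_\alpha(a+u)}$, and define
$$K(\chi,a,\alpha)=\sum_{j<l}\int\big|\chi_j(t)\psi(t;a_l,\alpha)-\chi_l(t)\psi(t;a_j,\alpha)\big|^2e^{-t^2}dt.$$
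Let $\hat\alpha=(\hat\beta_1,\dots,\hat\beta_d)^{\mathrm T}$ be a measurable minimizer of $K(\hat\chi,\hat a,\cdot)$ over $\Theta$.

*Step 4. Estimate the remaining parameters.* With $\mathbf E_u$ denoting integration against the known law of $u$, put
$$\hat\beta_0=\bar y-\sum_j\hat\pi_j\,\mathbf E_u\,p_{\hat\alpha}(\hat a_j+u),\qquad \hat\sigma_\varepsilon^2=\overline{y^2}-\sum_j\hat\pi_j\,\mathbf E_u\big(\hat\beta_0+p_{\hat\alpha}(\hat a_j+u)\big)^2.$$

### 3.2. Asymptotic properties

Identification was proved by looking at extreme tails, but the rate of estimation is parametric. We need two more assumptions.

- **(vii)** $\mathbf E[\delta^{4d}+u^{4d}+\varepsilon^4]<\infty$, and $\alpha^0$ is an interior point of $\Theta$.
- **(viii)** $\beta_d\ne0$, and $\mathbf Ee^{s|u|^d}=\infty$ for every $s>0$.

For normal $u$, condition (vi) and $m\le d$ imply $d\ge3$, so the tail condition in (viii) holds automatically.

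**Lemma 3.1.** *Let (i)–(vi) and (viii) hold. For a polynomial $h$ of degree at most $d$, define $G_j$ by $\int f\,dG_j=\mathbf E\,h(a_j+u)f(p(a_j+u))$. If $G_j*\mu_l=\mu_j*G_l$ for all $j,l$, then $h$ is constant.*

*Proof.* Suppose not, and keep at most three points. Comparing total masses gives $d\ge\deg h\ge m$, as in (3). After a reflection, $\mathbf Ee^{s(u^+)^d}=\infty$ for all $s>0$. After changing signs and adding a constant to $p$, both $p$ and $h$ tend to $+\infty$ at $+\infty$, and $\mu_*[0,\infty)\ge1/2$.

Call the left end active if $u$ is unbounded below and $d$ is even. In that case $m=3$. Put $r=2$ if the left end is active and $\deg h$ is even, and $r=1$ otherwise. Then $\deg h>r$, and $h$ has sign $(-1)^r$ at an active left end.

Repeat the proof of Lemma 2.2 with
$$\Gamma f=h\cdot f(p),\qquad k=|h|,\qquad Q=Q_\theta=p.$$
Identity (6) holds by hypothesis, and (7)–(9) follow as before. In Step 4, part (a) applies at each active end. Indeed, $|\Gamma\Omega_{r-1}|=k\,\Omega_{r-1}(p)=o(M)$ by (8), because $p'\to\infty$, and $p''\to\infty$ when $r=2$. The other bounds in (a) are unchanged, and $a_*=a_2$ whenever the left end is active.

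Step 5 now gives $\mathbf Ee^{sp(a_*+u)}<\infty$ for some $s>0$. This contradicts the choice of the right end. ∎

**Theorem 3.1.** *Under (i)–(vi), the estimators $\hat\beta$ and $\hat\sigma_\varepsilon^2$ are strongly consistent. If (vii) and (viii) also hold, then $\sqrt n\,(\hat\beta-\beta,\ \hat\sigma_\varepsilon^2-\sigma_\varepsilon^2)$ converges in distribution to a centered normal vector.*

*Proof.* Let $\mathcal H$ be the complex space $L_2(e^{-t^2/2}dt)$, regarded as a real Hilbert space. The triple $(\hat\chi,\hat a,\hat\pi)$ is a smooth function of the sample means $\overline{t_\nu(w)}$, $\nu<2m$, and $\overline{t_\nu(w)e^{\mathrm ity}}\in\mathcal H$, $\nu<m$. By the strong law in $\mathcal H$ and (1), it converges almost surely to $(\chi,a,\pi)$.

By (ii), the derivatives of $\psi$ in $(a,\alpha)$ up to order three are locally bounded by $C(1+|t|)^3$. So $(a,\alpha)\mapsto\psi e^{-t^2/4}$ is a $C^2$ map into $L_\infty$, and $K$ is $C^2$ on $\mathcal H^m\times\mathbf R^m\times\mathbf R^d$.

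By (v) and Theorem 2.1(a), $K(\chi,a,\alpha)=0$ exactly when $\alpha=\alpha^0$. Compactness of $\Theta$ gives $\hat\alpha\to\alpha^0$ almost surely. Consistency of $\hat\beta_0$ and $\hat\sigma_\varepsilon^2$ follows.

At the true point, the second derivative of $K$ in a direction $\alpha'\ne0$ equals
$$2\sum_{j<l}\int t^2|\varphi_\varepsilon|^2\,\big|\varphi_{\mu_j}\varphi_{G_l}-\varphi_{\mu_l}\varphi_{G_j}\big|^2e^{-t^2}dt,$$
where the $G_j$ correspond to $h=p_{\alpha'}$. It is positive by (v) and Lemma 3.1.

Apply the implicit function theorem to the equation $\nabla_\alpha K=0$. Almost surely for large $n$, the vector $\hat\alpha$ is a fixed $C^1$ function of $(\hat\chi,\hat a)$. Hence $(\hat\beta,\hat\sigma_\varepsilon^2)$ is a $C^1$ function of the sample means above together with $\bar y$ and $\overline{y^2}$. By (vii) all the summands are square integrable. The central limit theorem in Hilbert space and the delta method finish the proof. ∎

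**Remark 1.** Under (vii), $m$ need not be known. Take the least $\nu\le d$ for which $\big|\det\big(\overline{t_{j+l}(w)}\big)_{0\le j,l\le\nu}\big|\le n^{-1/4}$. By the law of the iterated logarithm, it equals $m$ for all large $n$, almost surely.

## 4. Sharpness of the assumptions

Suppose that $p$ is not constant but all the laws $\mu_j$ coincide. Then $y$ is independent of $w$. The same observations arise from a constant regression with an error in response distributed as $y-\mathbf Ey$, so $\beta$ is not identified.

This always happens when $x$ takes one value. It happens with two values when $u$ is symmetric and $p$ is symmetric about $(a_1+a_2)/2$, which is possible in every positive even degree. So neither number in (vi) can be lowered.

The next statement shows that (iv) cannot be replaced by the existence of a density.

**Proposition 4.1.** *For any $a_1<\dots<a_m$ there are a nonconstant polynomial $p$ and a centered bounded variable $u$ with a bounded density such that every $p(a_j+u)$ is uniform on $[0,1]$.*

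*Proof.* Put $B=10m$. Choose disjoint closed intervals $I_{l\nu}$, $1\le l\le m$, $1\le\nu\le B$, so close together that all the translates $a_j+I_{l\nu}$ are disjoint. Take a smooth function that maps $a_j+I_{l\nu}$ affinely and increasingly onto $J_\nu=[(\nu-1)/B,\nu/B]$ if $j=l$, and onto $[0,1]$ if $j\ne l$.

Approximate it in $C^2$ by a polynomial, and restore its values at the endpoints by adding a small interpolating polynomial. The resulting polynomial $p$ maps each interval diffeomorphically onto the same image.

For $j\ne l$ define $\tau_{jl\nu}:[0,1]\to J_\nu$ by
$$\tau_{jl\nu}(p(a_j+z))=p(a_l+z),\qquad z\in I_{l\nu}.$$
If the approximation is close enough, then $0<\tau'_{jl\nu}\le2/B$ and $|\tau_{jl\nu}''|\le B^{-2}$. The operators
$$A_{jl}f=\sum_\nu(f\circ\tau_{jl\nu})\,\tau_{jl\nu}'$$
preserve integrals over $[0,1]$ and satisfy $\|(A_{jl}f)'\|_\infty\le(4\|f'\|_\infty+\|f\|_\infty)/B$.

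Consider $m$-tuples of $C^1$ functions with $\int_0^1f_j=1$ and $\|f_j'\|_\infty\le1/2$. Such functions take values in $[1/2,3/2]$. The tuples form a complete space under the metric $\max_j\|f_j'-\tilde f_j'\|_\infty$. The map
$$(f_j)\mapsto\Big(m-\sum_{l\ne j}A_{jl}f_l\Big)_j$$
sends this space into itself, with Lipschitz constant at most $5m/B=1/2$. Let $(f_j)$ be its fixed point.

Give $u$ the density $m^{-1}f_l(p(a_l+z))\,p'(a_l+z)$ on each $I_{l\nu}$, and zero elsewhere. Then $p(a_j+u)$ has density
$$m^{-1}\Big(f_j+\sum_{l\ne j}A_{jl}f_l\Big)=1\quad\text{on }[0,1].$$
A shift of $u$, compensated in the argument of $p$, centers $u$. ∎

## 5. Conclusion

An unbounded Berkson error with a known distribution lowers the number of support points needed in polynomial regression from $d+1$ to at most three. Two are enough for odd degree, or when the error is bounded on one side. Neither the classical error nor the unknown law of the error in response changes these numbers. For normal Berkson errors and $\beta_d\ne0$, all coefficients are estimable at rate $\sqrt n$. For bounded Berkson errors, every finite design can fail.

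We have not proved asymptotic normality for tails lighter than (viii) allows. We also do not know whether finitely many moments of $u$ could replace its distribution in (iii).
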